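# Beyond Time-Scale Separation: Phases versus Steps in Exact Tabular Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process with finite horizon $H$ requires one policy for each epoch. Dynamic policy gradient trains these policies one after another, backwards in time, and reaches accuracy $\epsilon$ in polynomially many steps. This paper asks whether its $H$ sequential stages can be replaced by fewer stages with well-chosen epoch-dependent step sizes. A phase is a period of training in which no step size increases, apart from a factor common to all epochs.

We consider the tabular softmax parametrisation with exact gradients, uniform initialisation, uniform start distributions in every epoch, and step sizes bounded by those of dynamic policy gradient. For fixed numbers $S\ge3$ of states per epoch and $A\ge4$ of actions, $\epsilon\le1$ and large $H/\epsilon$, the optimal worst-case number of steps with $k\le H$ phases is $(H/\epsilon)^{\Theta(H/k)}$. For fixed $H$ and $\epsilon\to0$, the optimal exponent of $1/\epsilon$ tends to $\lceil H/k\rceil$ as $A$ grows. With five or more actions, the worst-case complexity $O(1/\epsilon)$ cannot be attained with even one phase fewer than dynamic policy gradient uses.

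## 1 Introduction

Policy gradient (PG) methods with tabular softmax policies converge to global optima under a coverage assumption (Agarwal et al., 2021). The rate is $O(1/n)$, with a constant that depends on the model (Mei et al., 2020a). This constant can be very large, because softmax policies leave nearly deterministic suboptimal policies slowly (Mei et al., 2020b). For discounted Markov decision processes (MDPs) and one constant step size, Li et al. (2023) constructed examples that take doubly exponential time in the effective horizon.

For finite-time MDPs, Klein, Weissmann and Döring (2024) proposed dynamic PG, a gradient version of policy search by dynamic programming (Bagnell et al., 2003). It trains the last epoch, freezes it, and moves one epoch back. Their bound of order $H^3/\epsilon$ has no unknown constant, and they argue that backward training is the right way to use the structure of the problem. Their evidence is a comparison of upper bounds, a heuristic and a simulation. Klein et al. (2024) extended the method to discounted MDPs and contrasted it with the lower bound of Li et al.

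These results compare two extremes. Between them lie many ways of training early epochs less while later epochs are still poor. One could train all epochs at once with smaller step sizes for earlier epochs, as in stochastic approximation with several time scales (Borkar, 1997). One could also train blocks of epochs, or add earlier epochs in a few stages. A lower bound for one common step size says nothing about these methods.

This article determines what they can achieve. We keep the exact gradients, uniform initialisation and epoch-wise start distributions of dynamic PG, taking the latter to be uniform. Each epoch may use any sequence of step sizes up to that of dynamic PG. Let $m=\lceil H/k\rceil$, where $k$ is the number of phases.

- **Upper bound.** With $S$ states per epoch and $A$ actions, $k\cdot\tilde O(SA^2H^2/\epsilon)^m$ steps suffice. In particular, suitable constant step sizes avoid a doubly exponential dependence on $H$.
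- **Sharp exponent.** For $A\ge3$, at least $(c/(A\epsilon))^{m(A-1)/(A+m)}$ steps are needed in the worst case, where $c>0$ is an absolute constant. This follows from a structural result: with enough actions, every schedule that solves all MDPs trains backwards in time in a quantitative sense.
- **Small MDPs.** With three states per epoch, four actions and $H/\epsilon$ above an absolute constant, at least $(H/\epsilon)^{H/(120k)}$ steps are needed in the worst case. Polynomial time therefore requires $\Omega(H)$ phases.

With more states, each lower bound holds on a single MDP chosen before the schedule. It then also covers epoch-wise step sizes that are adaptive or tuned to that MDP.

Two ideas in the constructions have precedents. Chaining states so that each raises the delay of its successor to a power is due to Li et al. (2023). A state with two nearly optimal actions and many bad ones appears in the lower bound of Lattimore (2026) for stochastic bandits, where noise creates a wrong early preference. Here an unfinished later epoch creates it. The main additional difficulty is that the epochs run on unrelated clocks. We prove delay estimates that hold for arbitrary bounded step sizes, and then select the epochs at which to apply them. To our knowledge, no trade-off between phases and steps was previously known for PG.

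## 2 Finite-time horizon MDPs and training schedules

An MDP has epochs $\mathcal H=\{0,\dots,H-1\}$, disjoint finite state spaces $\mathcal S_h$, finite action sets $\mathcal A_s$, rewards in $[0,1]$, and transitions from $\mathcal S_h$ to $\mathcal S_{h+1}$. We write $\mathcal M(H,S,A)$ for the MDPs with $|\mathcal S_h|\le S$ and $|\mathcal A_s|\le A$. The expected reward from epoch $h$ onwards under a policy $\pi$ is $V_h^\pi$. The corresponding action value is $Q_h^\pi$, and $V_h^*=\sup_\pi V_h^\pi$. Policies are parametrised by
$$
\pi^\theta(a|s)=\frac{\exp(\theta_h(s,a))}{\sum_{b\in\mathcal A_s}\exp(\theta_h(s,b))},\qquad s\in\mathcal S_h .
$$

**Scheduled Policy Gradient.** A *schedule* of length $N\ge1$ consists of intensities $\lambda_h^{(n)}\in[0,1]$ for $h\in\mathcal H$ and $0\le n<N$. Let $\mu_h$ be the uniform distribution on $\mathcal S_h$.

> **Algorithm 1: Scheduled Policy Gradient**
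>
> Initialise $\theta^{(0)}=0$. For $n=0,\dots,N-1$, update all epochs in parallel:
> $$\theta_h^{(n+1)}=\theta_h^{(n)}+\frac{\lambda_h^{(n)}}{2(H-h)}\,\nabla_{\theta_h}V_h^{\pi^\theta}(\mu_h)\Big|_{\theta=\theta^{(n)}}.$$
> Return $\pi^{\theta^{(N)}}$.

Intensity one gives the step size of Klein, Weissmann and Döring (2024). Dynamic PG is the schedule that gives intensity one to a single epoch at a time, in the order $H-1,\dots,0$. The simultaneous algorithm of that paper weights states by their visitation probabilities under the current policy. We instead give every schedule the start distributions $\mu_h$, so our lower bounds are not caused by a lack of exploration.

We abbreviate $V_h^{(n)}=V_h^{\pi^{\theta^{(n)}}}$, and likewise for $Q$. The *clock* of epoch $h$, and the last time at which it is below $x>0$, are
$$
\tau_h(n)=\sum_{j<n}\lambda_h^{(j)},\qquad n_h(x)=\max\{n\le N:\tau_h(n)<x\}.
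$$

**Phases.** We measure how sequential a schedule is as follows.

**Definition 2.1.** A schedule has $k$ *phases* if $\lambda_h^{(n)}=\alpha_nw_h^{(n)}$ with $\alpha_n,w_h^{(n)}\in[0,1]$, and the iterations can be partitioned into at most $k$ intervals on each of which every $w_h^{(n)}$ is non-increasing in $n$.

One phase covers constant epoch-dependent step sizes, decay at a different rate in each epoch, and freezing epochs one by one. The factor $\alpha_n$ permits any warm-up or cyclic pattern common to all epochs. Dynamic PG has $H$ phases.

**Definition 2.2.** A schedule *solves* a class of MDPs to accuracy $\epsilon$ if $V_0^*(s)-V_0^{(N)}(s)\le\epsilon$ for every MDP in the class and all $s\in\mathcal S_0$. The least length of a schedule with $k$ phases that solves $\mathcal M(H,S,A)$ is denoted by $N_k^*(H,S,A,\epsilon)$.

Throughout, $0<\epsilon\le1$, $1\le k\le H$ and $m=\lceil H/k\rceil$.

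## 3 Convergence of Scheduled Policy Gradient

### 3.1 Backward schedules

An epoch need not wait until its successor has finished. It is enough that its clock stays behind by a large factor.

**Definition 3.1.** For $M\ge1$, a schedule is *$M$-backward* if

1. $\tau_h(N)\ge M$ for all $h$, and
2. $\tau_h(n)\le\max\{1,\tau_{h+1}(n)\}/M$ whenever $h<H-1$ and $\tau_{h+1}(n)<M$.

**Theorem 3.2.** *Let $M\ge2$ satisfy $M\ge192\,SA^2H^2\log_2(2M)/\epsilon$. Then every $M$-backward schedule solves $\mathcal M(H,S,A)$ to accuracy $\epsilon$.*

With fixed action values and uniform initialisation, an optimal action always remains a most likely action (Mei et al., 2020a). The analysis of dynamic PG rests on this fact. The proof in Appendix B uses a version of it that tolerates changing action values. The error of epoch $h+1$ decays like $1/\tau_{h+1}$, up to a small remainder. Under Definition 3.1, its accumulated effect on epoch $h$ is too small to give a poor action a significant lead.

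### 3.2 Backward schedules with few phases

Let $M$ be an integer. Divide the epochs into at most $k$ consecutive blocks of at most $m$ epochs, and train the blocks backwards. A block of size $m'$ is trained for $M^{m'}$ steps. Its intensities, from its last epoch to its first, are $1,M^{-1},\dots,M^{1-m'}$, and all other intensities are zero.

Within a block, $\tau_h=\tau_{h+1}/M$. A block starts only after all later clocks have reached $M$. The schedule is therefore $M$-backward, which gives the following bound.

**Corollary 3.3.** *With $G=SA^2H^2/\epsilon$ and an absolute constant $C$,*
$$
N_k^*(H,S,A,\epsilon)\le k\,\big(CG\log(2G)\big)^{m}.
$$

For $k=H$ this recovers, up to the logarithm, the bound of Klein, Weissmann and Döring (2024, Theorem 3.5). The next lemma shows that backward schedules cannot be much shorter. It is stated for a subset of the epochs because Section 4.2 needs that form.

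**Lemma 3.4.** *Consider a schedule of length $N$ with $k$ phases, and let $X\ge4$ and $0<Y\le X/4$. Suppose that the epochs $h_1>\dots>h_q$, $q\ge1$, satisfy*
$$
\tau_{h_i}(N)\ge X\quad(1\le i\le q),\qquad \tau_{h_{i+1}}\big(n_{h_i}(X)\big)\le Y\quad(1\le i<q).
$$
*Then*
$$
N\ge\frac X4\Big(\frac X{4Y}\Big)^{\lceil q/k\rceil-1}.
$$
*In particular, an $M$-backward schedule with $k$ phases and $M\ge4$ has length at least $(M/4)^m$.*

## 4 Lower Bounds for Scheduled Policy Gradient

Both lower bounds use the same description of one state. Put $v_i=\exp(-\theta_i)$ and $Z=\sum_i\exp(\theta_i)$. Up to discretisation errors, $v_i-v_j$ is the accumulated disadvantage of action $i$ against action $j$, with each step weighted by $1/Z$ (Lemma C.1). A preference acquired while $Z$ is small therefore takes a long time to reverse once $Z$ is large.

### 4.1 Successful schedules are backward

Consider a state at which one can continue, stop with a small loss, or choose one of $A-2$ worthless actions. If it is trained while the next epoch is still poor, stopping gains a lead over continuing. Eliminating the worthless actions then makes $Z$ large, and the lead persists long after the next epoch has improved. This yields a converse to Theorem 3.2.

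**Theorem 4.1.** *Let $A\ge3$, and suppose that a schedule of length $N$ solves $\mathcal M(H,3,A)$ to accuracy $\epsilon$. If*
$$
M:=\frac{2^{-16}}{A\epsilon}\Big(\frac\epsilon N\Big)^{1/A}\ge1,
$$
*then the schedule is $M$-backward.*

No assumption on phases is made here. When $A\ge\log_2(N/\epsilon)$, we have $M\ge2^{-17}/(A\epsilon)$. In that regime the necessary and the sufficient condition have the same form, and their values of $M$ have the same dependence on $\epsilon$ up to a logarithm and factors polynomial in $S,A,H$.

**Corollary 4.2.** *For all $A\ge3$,*
$$
N_k^*(H,3,A,\epsilon)\ge\Big(\frac{2^{-28}}{A\epsilon}\Big)^{m\frac{A-1}{A+m}}.
$$

### 4.2 Four actions

For fixed $A$, the exponent in Corollary 4.2 is bounded by $A-1$. To obtain an exponent that grows with $H$, we use a second type of state, with four actions, that essentially squares a delay.

The proof removes epochs in rounds. In each round, an epoch either stays far behind all later remaining epochs, or it can be used to lengthen a delay. Lemma 3.4 limits the number of epochs of the first kind. These limits decrease geometrically over the rounds, and together they must account for all epochs under consideration.

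**Theorem 4.3.** *There is an absolute constant $C_0$ such that, whenever $H/\epsilon\ge C_0$,*
$$
N_k^*(H,3,4,\epsilon)\ge(H/\epsilon)^{H/(120k)}.
$$

The hard MDPs come from a finite list that does not depend on the schedule. They can therefore be combined into one.

**Corollary 4.4.** *Let $H\ge2$. Under the hypotheses of Corollary 4.2, there is a single MDP with at most $A$ actions and $O(H\log(2/\epsilon))$ states per epoch such that every schedule with $k$ phases that solves it satisfies the lower bound of that corollary. The same holds for Theorem 4.3, with four actions and $H^{O(\log H)}$ states per epoch.*

On these MDPs the intensities may be random, adaptive or chosen with full knowledge of the model. Only the number of phases of the realised schedule matters.

### 4.3 Comparison of the schedules

Fix $S\ge3$ and $A\ge4$. For sufficiently large $H/\epsilon$, Corollary 3.3 and Theorem 4.3 give
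$$
(H/\epsilon)^{H/(120k)}\le N_k^*(H,S,A,\epsilon)\le(H/\epsilon)^{7H/k}.
$$
At constant accuracy, the best one-phase schedule thus needs $H^{\Theta(H)}$ steps. Among polynomial-time schedules, dynamic PG uses the least possible number of phases up to a constant factor.

For fixed $H$, $k$, $S\ge3$ and $A\ge3$, Corollaries 3.3 and 4.2 give
$$
m\,\frac{A-1}{A+m}\le\liminf_{\epsilon\to0}\frac{\log N_k^*}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log N_k^*}{\log(1/\epsilon)}\le m .
$$
The two sides agree as $A\to\infty$. If $A\ge5$ and $k<H$, the left side is at least $8/7$. The worst-case complexity $O(1/\epsilon)$ then requires all $H$ phases.

Dynamic PG also uses $\epsilon$ to set the length of its phases. One might try to avoid this by repeating backward sweeps without resetting the parameters. No such method keeps the worst-case rate, whatever its number of phases.

**Proposition 4.5.** *Let $H\ge2$ and $A\ge3$, and fix an infinite sequence of intensities. There is $c>0$, depending on these data, such that for every sufficiently large $N$ some MDP in $\mathcal M(H,3,A)$ has error at least $cN^{-1/(A-1)}$ after $N$ steps.*

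## 5 Conclusion and Future Work

For exact tabular softmax PG with bounded epoch-wise step sizes, reducing the number of phases to $k$ costs an exponent of order $H/k$ in the worst case, already with four actions. Backward training of blocks, with geometrically separated step sizes inside each block, attains this trade-off. Its exponent in $1/\epsilon$ is optimal in the limit of many actions.

We have not determined the exact exponent for a fixed number of actions, nor whether Theorem 4.3 holds with three actions. The results do not cover sampled gradients, resets of the parameters, or updates that rescale individual states or actions. The last class includes natural PG, which Barua and Khodadadian (2026) analyse for finite horizons. It would be interesting to know whether sampling noise changes the number of phases that are needed.

## A Preliminary results

Fix $s\in\mathcal S_h$. Since $Q_h$ does not depend on $\theta_h$, the update at $s$ is
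$$
\theta_h^{(n+1)}(s,\cdot)=\theta_h^{(n)}(s,\cdot)+\eta_ng_n,\qquad \eta_n=\frac{\lambda_h^{(n)}}{2(H-h)|\mathcal S_h|},\tag{1}
$$
where $g_n(a)=\pi^{\theta^{(n)}}(a|s)\big(Q_h^{(n)}(s,a)-V_h^{(n)}(s)\big)$. The coordinates of $g_n$ sum to zero, so the parameters at $s$ always sum to zero. The trajectory in epoch $h$ does not depend on earlier epochs.

The following monotonicity is standard (compare Agarwal et al., 2021).

**Lemma A.1.** *All values $V_h^{(n)}(s)$ and $Q_h^{(n)}(s,a)$ are non-decreasing in $n$, and*
$$
V_h^{(n+1)}(s)\ge V_h^{(n)}(s)+\tfrac12\eta_n\|g_n\|_2^2 .
$$

*Proof.* For a fixed vector $Q$ with entries in $[0,H-h]$, let $f(\theta)=\sum_a\pi_aQ_a$. Its second derivative in direction $u$ is
$$
\sum_a\pi_a(Q_a-f)\Big(u_a-\sum_b\pi_bu_b\Big)^2,
$$
which has absolute value at most $(H-h)\|u\|_2^2$. As $\eta_n(H-h)\le1/2$, the step (1) increases $f$ by at least $\eta_n\|g_n\|_2^2/2$ when $Q=Q_h^{(n)}(s,\cdot)$ is held fixed. The claim follows by backward induction, because $Q_{H-1}$ is constant and $V_{h+1}^{(n+1)}\ge V_{h+1}^{(n)}$ implies $Q_h^{(n+1)}\ge Q_h^{(n)}$. ∎

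## B Proofs of Section 3

### B.1 Proof of Theorem 3.2

Put $K=32SA^2$, $\delta=\epsilon/(3H)$ and $\epsilon_h=2(H-h)\delta$. The assumption on $M$ reads
$$
\frac{2K\log_2(2M)}M\le\frac\delta H.\tag{2}
$$
We prove by backward induction that, for all $s\in\mathcal S_h$ and $n\le N$,
$$
V_h^*(s)-V_h^{(n)}(s)\le\epsilon_h+\frac{K(H-h)}{\max\{1,\tau_h(n)\}}.\tag{3}
$$
For $h=0$ and $n=N$ the right side is at most $2H\delta+KH/M\le\epsilon$, as required.

Fix $h$, a state $s\in\mathcal S_h$ and an optimal action $a^*$. Write $R=H-h$, omit $h$ and $s$ from value functions, and set $q=V^*-\epsilon_h$.

**Step 1: the accumulated error of the next epoch.** If $h<H-1$, let $\bar n=n_{h+1}(M)$. If $h=H-1$, let $\bar n=0$. In both cases $\tau_h(\bar n)\le1$. Define
$$
x_n=\frac{KR}{\max\{1,\tau_{h+1}(n)\}}\quad(n<\bar n),\qquad x_n=0\quad(n\ge\bar n).
$$
We claim that
$$
Q^{(n)}(a^*)\ge q+\delta-x_n\qquad\text{for all }n.\tag{4}
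$$
For $h=H-1$ this holds because $Q^{(n)}(a^*)=V^*$. Otherwise it follows from (3) for $h+1$. For $n\ge\bar n$ we also use $\tau_{h+1}(n)\ge M-1\ge M/2$ and $2KH/M\le\delta$.

For $n<\bar n$, Definition 3.1 gives $\tau_h(n+1)\le2\max\{1,\tau_{h+1}(n)\}/M$. Hence the iterations $n<\bar n$ with $\max\{1,\tau_{h+1}(n)\}\in[2^i,2^{i+1})$ have total intensity at most $2^{i+2}/M$ in epoch $h$. There are at most $\log_2(2M)$ such classes, and $\eta_n\le\lambda_h^{(n)}/(2R)$. By (2),
$$
P:=\sum_n\eta_nx_n\le\frac{2K\log_2(2M)}M\le\frac\delta H.\tag{5}
$$

**Step 2: poor actions gain no significant lead.** Suppose that $Q^{(n)}(b)\le q$. By Lemma A.1, the same holds at all times $j\le n$. Let $d_j=\theta^{(j)}(a^*)-\theta^{(j)}(b)$. With all quantities evaluated at time $j$,
$$
d_{j+1}=d_j+\eta_j\Big[\pi_b\big(Q(a^*)-Q(b)\big)+(\pi_{a^*}-\pi_b)\big(Q(a^*)-V\big)\Big].
$$
If $d_j\ge0$, then $|\pi_{a^*}-\pi_b|\le d_j$, and (4) gives
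$$
d_{j+1}\ge(1-\eta_jR)d_j-\eta_jx_j\ge-\eta_jx_j .
$$
If $-\delta/H\le d_j<0$, then $|\pi_{a^*}-\pi_b|\le\pi_b|d_j|$. The bracket is then at least $\pi_b(\delta-x_j-R|d_j|)\ge-x_j$.

Starting from $d_0=0$ and using (5), induction gives $d_j\ge-\sum_{i<j}\eta_ix_i$ for $j\le n$. In particular $d_n\ge-P\ge-1/3$, so $\pi_{a^*}\ge\pi_b/2$ at time $n$.

**Step 3: convergence.** At every time $j\ge\bar n$, some action has value at least $q$ and probability at least $1/(2A)$. Indeed, either a most likely action has value above $q$, or Step 2 and (4) show that $a^*$ has both properties.

Let $y_j=q-V^{(j)}$, which is non-increasing. Inequality (3) is immediate if $y_n\le0$ or $\tau_h(n)<2$, so assume neither holds. Then $n>\bar n$, and for $\bar n\le j<n$ we have $\|g_j\|_2\ge y_j/(2A)$. Lemma A.1 gives
$$
y_{j+1}\le y_j-\frac{\eta_jy_j^2}{8A^2},\qquad\text{so}\qquad\frac1{y_{j+1}}\ge\frac1{y_j}+\frac{\eta_j}{8A^2}.
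$$
Summing, we obtain
$$
\frac1{y_n}\ge\frac{\tau_h(n)-1}{16RSA^2}\ge\frac{\tau_h(n)}{KR},
$$
which proves (3). ∎

**Remark B.1.** For dynamic PG we have $P=0$. The proof then needs only $M\ge192SA^2H^2/\epsilon$, so $N_H^*=O(SA^2H^3/\epsilon)$ without a logarithm.

### B.2 Proof of Lemma 3.4

If $q\le k$, the claim follows from $N\ge\tau_{h_1}(N)\ge X$. Assume $q>k$.

Put $b_0=0$ and $b_i=n_{h_i}(X)$. Then $\tau_{h_i}(b_{i-1})\le Y$ and $\tau_{h_i}(b_i)\ge X-1$. The intervals $I_i=[b_{i-1},b_i)$ are therefore non-empty and ordered, and the clock of $h_i$ gains at least $X/2$ on $I_i$.

Let $j\le k$ be the number of these intervals that contain a whole phase. Each of the other $q-j$ intervals meets at most two phases. Assign it to one in which it gains at least $X/4$. At most $k-j$ phases are available for this assignment, so $j<k$. Since $(q-j)/(k-j)\ge q/k$, some phase receives intervals with indices $i_1<\dots<i_p$, where $p=\lceil q/k\rceil$.

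Let $J_l$ be the intersection of $I_{i_l}$ with this phase. Let $t_l$ be the sum of the $\alpha_n$ from the start of the phase to the end of $J_l$. Then $t_1\ge X/4$ and $t_p\le N$.

For $l\ge2$, the clock of $h_{i_l}$ is at most $Y$ at the end of $J_{l-1}$. Its weights $w^{(n)}_{h_{i_l}}$ are non-increasing in the phase, so they are at most $Y/t_{l-1}$ on $J_l$. The clock gains at least $X/4$ on $J_l$, and hence $t_l\ge t_{l-1}X/(4Y)$. This proves the bound.

For an $M$-backward schedule, apply it to all epochs with $X=M$ and $Y=1$. ∎

## C Proofs of Section 4

### C.1 Chains

Fix an epoch $\bar h$ and put $R=H-\bar h$. A *chain* has three states in every epoch, called active, won and lost. The states won and lost have one action and are absorbing. The state won pays one in each epoch $h\ge\bar h$.

An action of the active state in epoch $h\le\bar h$ is a pair $(l,p)$ with $l,p\ge0$ and $l+p\le1$. It leads to lost with probability $l$, to active with probability $p$, and to won otherwise. In epoch $\bar h$ we require $p=0$, and the action pays $1-l$. All other rewards are zero.

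Define the *loss*
$$
E_h^{(n)}=1-V_h^{(n)}(\text{active})/R\in[0,1],\qquad h\le\bar h.
$$
It is non-increasing in $n$. On the same scale, the action $(l,p)$ has loss $l+pE_{h+1}^{(n)}$, where the second term is absent if $p=0$.

A *decision epoch* is one whose active state has several actions. We place decision epochs only where
$$
h\le\bar h\quad\text{and}\quad H-h\le2R.\tag{6}
$$
The last decision epoch will offer the action $(0,0)$ and only actions with $p=0$. Later active states are then irrelevant and receive one arbitrary admissible action. Every other decision epoch will offer $(0,1)$, and the remaining active states have $(0,1)$ as their only action. These remaining states pass the loss on unchanged.

The optimal loss is zero, so the error at the initial active state is $RE_0^{(N)}$. Changing the actions in one epoch does not affect the trajectory in later epochs.

Now fix a decision epoch $h$. Write $\ell_i^{(n)}$ for its action losses and $\bar\ell^{(n)}=E_h^{(n)}$ for their mean under the policy. By (1) and (6),
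$$
\theta_i^{(n+1)}=\theta_i^{(n)}-\gamma_n\pi_i^{(n)}\big(\ell_i^{(n)}-\bar\ell^{(n)}\big),\qquad
\gamma_n=\frac{R\lambda_h^{(n)}}{6(H-h)}\in\Big[\frac{\lambda_h^{(n)}}{12},\frac{\lambda_h^{(n)}}6\Big].
$$
Define
$$
v_i^{(n)}=\exp(-\theta_i^{(n)}),\qquad Z_n=\sum_i\frac1{v_i^{(n)}},\qquad\sigma_n=\frac{\gamma_n}{Z_n},\qquad T_n=\sum_{t<n}\sigma_t .
$$
Then $\prod_iv_i^{(n)}=1$ and $\pi_i^{(n)}=1/(Z_nv_i^{(n)})$. In particular $Z_n\ge1$ and $\sigma_n\le1$. Moreover,
$$
6\sum_{t<n}Z_t\sigma_t\le\tau_h(n)\le12\sum_{t<n}Z_t\sigma_t.\tag{7}
$$
Copies of the same action have equal parameters at all times.

**Lemma C.1.** *For any actions $i,j$ and any time $n$, there are weights $\omega_t\in[1/2,2]$ such that*
$$
v_i^{(n)}-v_j^{(n)}=\sum_{t<n}\omega_t\sigma_t\big(\ell_i^{(t)}-\ell_j^{(t)}\big).\tag{8}
$$
*Furthermore,*
$$
\Big|v_i^{(n)}-v_j^{(n)}-\sum_{t<n}\sigma_t\big(\ell_i^{(t)}-\ell_j^{(t)}\big)\Big|\le\Big(\frac13\sum_{t<n}\sigma_t\max_a\ell_a^{(t)}\Big)^{1/2}.\tag{9}
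$$

*Proof.* Let $\xi_t=\max_a|\theta_a^{(t+1)}-\theta_a^{(t)}|\le1/6$. After division by $R$, Lemma A.1 gives $\xi_t^2\le2\gamma_t(\bar\ell^{(t)}-\bar\ell^{(t+1)})$. Hence $\sum_t\xi_t^2\le1/3$.

Put $y_i^{(t)}=\sigma_t(\ell_i^{(t)}-\bar\ell^{(t)})$ and $\Phi(v,y)=v\exp(y/v)$. Then $v_i^{(t+1)}=\Phi(v_i^{(t)},y_i^{(t)})$ and $|y_i^{(t)}/v_i^{(t)}|\le\xi_t$. The bound $|y/v|\le\xi_t$ also holds on the segment between the points of actions $i$ and $j$. The mean value theorem gives $z_t$ with $|z_t|\le\xi_t$ and
$$
v_i^{(t+1)}-v_j^{(t+1)}=(1-z_t)e^{z_t}\big(v_i^{(t)}-v_j^{(t)}\big)+e^{z_t}\sigma_t\big(\ell_i^{(t)}-\ell_j^{(t)}\big).
$$
Since $1-z_t^2\le(1-z_t)e^{z_t}\le1$, every product of the first coefficients over distinct times lies in $[2/3,1]$. Iterating proves (8), with weights in $[\frac23e^{-1/6},e^{1/6}]\subset[1/2,2]$.

For (9), the inequality $0\le e^z-1-z\le z^2$ for $|z|\le1$ gives
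$$
0\le v_i^{(t+1)}-v_i^{(t)}-y_i^{(t)}\le\xi_t|y_i^{(t)}|.
$$
Also $(y_i^{(t)})^2\le\sigma_t\max_a\ell_a^{(t)}$. By Cauchy–Schwarz, the summed remainder of each action lies between zero and the right side of (9). Subtracting the remainders of $i$ and $j$ proves the claim. ∎

### C.2 Three ways to create a delay

**Lemma C.2.** *Let $x\ge1$, and give epoch $h$ the actions $(0,0)$ and $(1/x,0)$. Then $E_h^{(n)}\ge1/(3x)$ whenever $\tau_h(n)\le x$.*

*Proof.* In step $t$ the parameter difference grows by $2\gamma_t\pi_1\pi_2/x\le\lambda_h^{(t)}/(12x)$. It is therefore at most $1/12$ at time $n$, and the second action has probability at least $1/3$. ∎

In the next two lemmas, $F_n=E_{h+1}^{(n)}$ is the non-increasing loss of the rest of the chain.

**Lemma C.3.** *Let $A\ge3$, and suppose that $F_{n_1}\ge\rho\ge16\delta>0$ and*
$$
\zeta:=\frac\rho{64\delta}\min\Big\{\frac14,\frac{\tau_h(n_1)}{24A}\Big\}\ge1.
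$$
*Give epoch $h$ the actions $a=(0,1)$, $b=(\delta,0)$ and $A-2$ copies of $c=(1,0)$. Then $E_h^{(n)}\ge\delta/2$ whenever $\tau_h(n)\le\delta\zeta^A$.*

*Proof.* Suppose first that $T_{n_1}<1/4$. Up to time $n_1$, (8) shows that any two $v_i$ differ by at most $1/2$. The largest is at least one, so $Z_t\le2A$, and (7) gives $\tau_h(n_1)\le24AT_{n_1}$. In every case, therefore,
$$
T_{n_1}\ge\min\{1/4,\tau_h(n_1)/(24A)\}.
$$
Put $\bar T=\rho T_{n_1}/(8\delta)$. Then $\bar T\ge2T_{n_1}$ and $\bar T\ge8\zeta$.

If $n\ge n_1$ and $T_n\le\bar T$, then (8) gives
$$
v_a^{(n)}-v_b^{(n)}\ge\tfrac12\rho T_{n_1}-2\delta\bar T=2\delta\bar T.\tag{10}
$$
Thus $\pi_a^{(n)}\le1/2$. All other actions have loss at least $\delta$, so $E_h^{(n)}\ge\delta/2$. By monotonicity this bound holds at every time with $T_n\le\bar T$.

It remains to bound the clock when $T_n>\bar T$. Consider the steps $t<n$ with $\bar T/2<T_t\le\bar T$. They satisfy $t>n_1$, and their $\sigma_t$ sum to at least $\bar T/2-1\ge\bar T/4$. For each of them, (8) and $\delta\le1/16$ give
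$$
v_c^{(t)}\ge\tfrac12(1-\delta)T_t\ge\bar T/8\ge\zeta .
$$
Together with (10), this yields
$$
Z_t\ge1/v_b^{(t)}=v_a^{(t)}\big(v_c^{(t)}\big)^{A-2}\ge2\delta\bar T\zeta^{A-2}.
$$
By (7), $\tau_h(n)\ge3\delta\bar T^2\zeta^{A-2}>\delta\zeta^A$. ∎

In the last construction, two identical actions lead at first, which keeps $Z$ comparatively small. A third action overtakes them before the optimal action does. The optimal action must then recover while $Z$ is much larger.

**Lemma C.4.** *Let $0<\beta\le1/8$. Suppose that $F_{n_1}\ge\rho>0$, $\tau_h(n_1)\ge u$ and $\rho u\ge2^{12}\beta^{-8}$. Give epoch $h$ the actions*
$$
a=(0,1),\qquad b=\big((1-6\beta)\rho,\ \beta\big),\qquad\text{two copies of }c=\big((1-5\beta)\rho,\ 0\big).
$$
*Then $E_h^{(n)}\ge(1-7\beta)\rho$ whenever $\tau_h(n)\le2^{-14}\beta^6\rho u^2$.*

*Proof.* The actions are admissible because $\rho\le1$. Their losses satisfy
$$
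\ell_a-\ell_b=(1-\beta)F-(1-6\beta)\rho,\qquad\ell_c-\ell_b=\beta(\rho-F),\qquad\max_i\ell_i\le F+\rho.
$$
Put $L_n=\sum_{t<n}\sigma_tF_t$ and $L_*=L_{n_1}$.

**Step 1: $L_*$ is large.** For $t\le n_1$, both $\ell_a-\ell_c$ and $\ell_b-\ell_c$ lie in $[0,F_t]$. By (8), $v_c$ is the smallest of the four numbers $v_i$. Hence $v_c\le1$ and $v_a,v_b\le1+2L_*$. Since $v_av_bv_c^2=1$,
$$
Z_t\le4/v_c=4\sqrt{v_av_b}\le4(1+2L_*).
$$
Using (7) and $\rho T_{n_1}\le L_*$, we get $\rho u\le48L_*(1+2L_*)$. The assumption on $\rho u$ forces $L_*\ge1$, and therefore
$$
L_*^2\ge\rho u/144,\qquad L_*\ge4\beta^{-4}.\tag{11}
$$
In particular $\sqrt{L_n}\le\beta^2L_n/2$ for all $n\ge n_1$.

**Step 2: the optimal action stays unlikely.** For $n\ge n_1$, the average $L_n/T_n$ is non-increasing and starts at a value of at least $\rho$. Let $n_3$ be the first such time at which it is below $(1-4\beta)\rho$, or $N+1$ if there is none.

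Let $n_1\le n<n_3$. Then $\rho T_n\le L_n/(1-4\beta)\le2L_n$, so the right side of (9) is at most $\sqrt{L_n}$. As $(1-6\beta)/(1-4\beta)\le1-2\beta$,
$$
v_a^{(n)}\ge(1-\beta)L_n-(1-6\beta)\rho T_n-\sqrt{L_n}\ge\beta L_n/2.\tag{12}
$$
Thus $\pi_a^{(n)}\le1/v_a^{(n)}\le\beta$. The other actions have loss at least $(1-6\beta)\rho$, so $E_h^{(n)}\ge(1-7\beta)\rho$. By monotonicity this holds for all $n<n_3$. We may therefore assume $n_3\le N$.

**Step 3: reaching $n_3$ takes a long time.** Let $n_2\in(n_1,n_3]$ be the first time after $n_1$ with $L_n/T_n\le(1-\beta)\rho$. For $n_2\le n<n_3$ we have $\rho T_n\ge(1+\beta)L_n$, and (9) gives
$$
v_c^{(n)}\ge\beta(\rho T_n-L_n)-\sqrt{L_n}\ge\beta^2L_n/2.
$$
With (12), it follows that $Z_n\ge1/v_b=v_av_c^2\ge\beta^5L_*^3/8$ at these times.

The definitions of $n_2$ and $n_3$, together with $L_{n_3}\ge L_{n_2-1}\ge L_*$, give
$$
\rho\,(T_{n_3}-T_{n_2-1})\ge L_{n_2-1}\Big(\frac1{1-4\beta}-\frac1{1-\beta}\Big)\ge3\beta L_* .
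$$
Since $\rho\sigma_{n_2-1}\le1\le\beta L_*$, we obtain $T_{n_3}-T_{n_2}\ge2\beta L_*/\rho$. By (7) and (11),
$$
\tau_h(n_3)\ge\frac{3\beta^6L_*^4}{2\rho}\ge\frac{\beta^6\rho u^2}{13824}>2^{-14}\beta^6\rho u^2.
$$
Every time covered by the lemma therefore precedes $n_3$. ∎

### C.3 Proofs of Section 4.1

*Proof of Theorem 4.1.* Note that $1\le M\le2^{-16}/\epsilon$.

For the first condition of Definition 3.1, apply Lemma C.2 with $\bar h=h$ and $x=1/(4\epsilon)$. If $\tau_h(N)\le x$, the final error is at least $4\epsilon/3$. Hence $\tau_h(N)>x\ge M$.

For the second condition, suppose that $\tau_{h+1}(n)<M$. Let $x$ be the power of two with
$$
\max\{1,\tau_{h+1}(n)\}\le x<2\max\{1,\tau_{h+1}(n)\},
$$
so that $x\le2M$. Take $\bar h=h+1$. Both $h$ and $h+1$ satisfy (6). Use Lemma C.2 with this $x$ in epoch $h+1$. In epoch $h$, use the actions of Lemma C.3 with $n_1=n$, $\rho=1/(3x)$ and $\delta=4\epsilon$. Then $F_n\ge\rho\ge16\delta$.

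If $\zeta\ge(N/\epsilon)^{1/A}$, then $\zeta\ge1$ and $\delta\zeta^A\ge N\ge\tau_h(N)$. The final error would be at least $2\epsilon$, which is impossible. Consequently
$$
\min\Big\{\frac14,\frac{\tau_h(n)}{24A}\Big\}<768\,x\epsilon\Big(\frac N\epsilon\Big)^{1/A}=\frac{768\cdot2^{-16}x}{AM}\le\frac x{48AM}<\frac14.
$$
It follows that $\tau_h(n)\le x/(2M)\le\max\{1,\tau_{h+1}(n)\}/M$. ∎

*Proof of Corollary 4.2.* Let $M$ be as in Theorem 4.1. We have $N\ge(M/4)^m$. For $M\ge4$ this follows from Theorem 4.1 and Lemma 3.4, and otherwise from $N\ge1$. Solving for $N$ gives
$$
N\ge\Big(\frac{(2^{18}A)^{-A/(A-1)}}\epsilon\Big)^{m(A-1)/(A+m)}.
$$
For $A\ge3$ we have $(2^{18}A)^{A/(A-1)}\le2^{27}\sqrt3\,A\le2^{28}A$. ∎

### C.4 Proofs of Section 4.2

*Proof of Theorem 4.3.* Take $\bar h=\lfloor H/2\rfloor$, so that $R=\lceil H/2\rceil$ and all epochs $0,\dots,\bar h$ satisfy (6). Put $B=R/\epsilon\ge H/(2\epsilon)$. Consider a schedule with $k$ phases that solves $\mathcal M(H,3,4)$. Every chain with at most four actions then has $E_0^{(N)}\le1/B$.

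**Step 1: parameters.** Put $X_0=4$, $Y_0=B^{-1/4}$, $\rho_0=1/12$ and $\rho_1=4/B$. For $j\ge1$, put
$$
W_j=B^{\frac12(5/4)^{j-1}},\quad X_j=BW_j,\quad Y_j=BW_j^{3/4},\quad\beta_j=\frac{2^{-j}}{14},\quad\rho_{j+1}=(1-7\beta_j)\rho_j .
$$
Since $\sum_{j\ge1}7\beta_j=1/2$, we have $\rho_j\ge2/B$ for all $j$ once $B\ge24$.

The sequence $\log W_j$ grows geometrically, whereas $\log(1/\beta_j)$ grows linearly. Thus, for $B$ above an absolute constant, all $j\ge1$ satisfy
$$
2W_j^{3/4}\ge2^{12}\beta_j^{-8},\qquad2^{-13}\beta_j^6W_j^{1/4}\ge1,\qquad\frac{X_j}{4Y_j}\ge W_j^{1/5}.\tag{13}
$$

**Step 2: selecting epochs.** Let $\mathcal G_0=\{0,\dots,\bar h\}$ and
$$
\mathcal G_{j+1}=\big\{h\in\mathcal G_j:\ \tau_h(n_{h'}(X_j))>Y_j\text{ for some }h'\in\mathcal G_j\text{ with }h'>h\big\}.
$$
We claim that for every $h\in\mathcal G_j$ there is a chain with at most four actions and $j+1$ decision epochs, the first of which is $h$, such that
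$$
E_h^{(n)}\ge\rho_j\quad\text{whenever }\tau_h(n)\le X_j.\tag{14}
$$
For $j=0$, this is Lemma C.2 with $x=4$.

Let $h\in\mathcal G_{j+1}$, with $h'$ as in the definition. Take the chain for $h'$ and set $n_1=n_{h'}(X_j)$. Then $E_{h+1}^{(n_1)}=E_{h'}^{(n_1)}\ge\rho_j$ and $\tau_h(n_1)>Y_j$.

If $j=0$, insert in epoch $h$ the actions of Lemma C.3 with $A=4$ and $\delta=8/B$. Here $\zeta\ge B^{3/4}/(12\cdot512\cdot96)$. For large $B$ we have $\rho_0\ge16\delta$, $\zeta\ge1$ and $\delta\zeta^4\ge B^{3/2}=X_1$. Since $\delta/2=\rho_1$, the claim follows.

If $j\ge1$, insert the actions of Lemma C.4 with $\rho_j$, $\beta_j$ and $u=Y_j$. By (13), its hypothesis holds and
$$
2^{-14}\beta_j^6\rho_jY_j^2\ge2^{-13}\beta_j^6BW_j^{3/2}\ge BW_j^{5/4}=X_{j+1}.
$$
This completes the induction.

Because $\rho_j>1/B$ and the schedule solves these chains, (14) implies
$$
\tau_h(N)>X_j\qquad\text{for all }h\in\mathcal G_j.\tag{15}
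$$
In particular, $\mathcal G_j$ is empty once $X_j\ge N$.

**Step 3: counting.** Let $q_j=|\mathcal G_j\setminus\mathcal G_{j+1}|$. If $q_j\ge1$, these epochs satisfy the hypotheses of Lemma 3.4 with $X_j$ and $Y_j$, by (15) and the definition of $\mathcal G_{j+1}$.

For $j\ge1$ we have $Y_j\ge1$, so the lemma and (13) give $N\ge W_j^{q_j/(5k)}$. Hence
$$
q_j\le10\Big(\frac45\Big)^{j-1}k\,\frac{\log N}{\log B}.
$$
For $j=0$ the lemma gives $N\ge B^{(q_0/k-1)/4}$. Lemma C.2 in epoch $0$ with $x=B/4$ also gives $N>B/4\ge B^{1/4}$. Multiplying these two inequalities yields $q_0\le8k\log N/\log B$. Altogether,
$$
\frac H2\le|\mathcal G_0|=\sum_{j\ge0}q_j\le58\,k\,\frac{\log N}{\log B}.
$$
For large $B$, we conclude that
$$
N\ge B^{H/(116k)}\ge(2B)^{H/(120k)}\ge(H/\epsilon)^{H/(120k)}.\qquad∎
$$

*Proof of Corollary 4.4.* The proof of Theorem 4.1 uses one chain for each epoch, and one for each pair consisting of an epoch and a power of two in $[1,1/\epsilon]$. These $O(H\log(2/\epsilon))$ chains do not depend on the schedule. If $\epsilon>2^{-16}$, the bound of Corollary 4.2 is trivial and any MDP will do.

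In Theorem 4.3 we may assume $N\le B^H$, since otherwise the bound holds. Then $X_J\ge N$ for some $J=O(\log H)$ depending only on $H$, and only the levels $j\le J$ are needed. A chain in (14) is determined by its set of decision epochs. Together with the chain used in Step 3, this gives a list of at most $(H+1)^{J+1}+1$ chains.

In either case, take the disjoint union of the $D$ chains in the list. It has $3D$ states per epoch. By (1), a schedule $\lambda$ acts on each component exactly as $\lambda/D$ acts on that chain alone. If $\lambda$ solves the union, then $\lambda/D$ solves every chain in the list. The schedule $\lambda/D$ has the same length and also has $k$ phases, so the preceding proofs apply. ∎

**Remark C.5.** The same rescaling extends the bounds of Corollary 4.2 and Theorem 4.3 to weights $w_h^{(n)}\in[0,\Lambda]$, for any integer $\Lambda\ge1$. It suffices to pad each chain to $3\Lambda$ states per epoch with absorbing states that have one action and no reward.

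### C.5 Proof of Proposition 4.5

If $\tau_0$ is identically zero, Lemma C.2 with $\bar h=h=0$ and $x=1$ gives an error of at least $1/3$ at all times.

Otherwise fix $n_1$ with $\tau_0(n_1)>0$ and take $\bar h=1$. Use Lemma C.2 in epoch $1$ with $x=\max\{1,\tau_1(n_1)\}$, and Lemma C.3 in epoch $0$ with $\rho=1/(3x)$. Then $\zeta=c_1/\delta$, where $c_1>0$ depends neither on $\delta$ nor on $N$.

Choose $\delta=(c_1^A/N)^{1/(A-1)}$, so that $\delta\zeta^A=N\ge\tau_0(N)$. For all sufficiently large $N$ we have $N\ge n_1$, $\rho\ge16\delta$ and $\zeta\ge1$. The error after $N$ steps is then at least $\delta/2$. ∎
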